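# Sharp Limits on the Gain of Smoothed Quantiles over the Best Sample Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed quantile estimators of Maanan, Dermoune and El Ghini join the sample quantiles to the sample mean, and can have smaller variance than the sample quantile of the same level. We ask by what factor they can beat *all* sample quantiles at once. For a fixed regular distribution, the ratio of asymptotic variances is at most $(\pi^2-4)/(\pi^2-8)=3.139\ldots$, with equality only for the cosine law.

Exact variances at sample size $n$ behave differently. Over all distributions with finite variance, the largest ratio is $(1+o(1))n^2$. For symmetric distributions and the path from the median to the mean, it is $(1+o(1))\,n/(e^2\log n)$. For the sample mean itself it stays bounded, and converges to a constant between $2.84$ and $2.92$. In particular, once $n$ exceeds an absolute constant, every distribution has an order statistic whose variance is less than three times that of the sample mean.

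## 1 Introduction

Neither the sample mean nor the sample median is always the more precise, and the idea of combining them goes back to Laplace (see Stigler, 1973). Maanan, Dermoune and El Ghini (2025a) combine the mean with an arbitrary quantile by adding a quadratic term, with weight $h$, to the loss of Koenker and Bassett (1978).

Let $Y$ have distribution function $F$, mean $m$, variance $\sigma^2\in(0,\infty)$ and, for the moment, a positive continuous density $f$. Their estimator of $q=F^{-1}(\tau)$ has asymptotic variance
$$
v(\tau,h)=\frac{\operatorname{Var}\big(\operatorname{sgn}(Y-q)+hY\big)}{(2f(q)+h)^2}. \tag{1}
$$
That paper and its sequels (Maanan et al., 2025b, 2026) measure the benefit of smoothing against the quantile of the same level, that is, against $v(\tau,0)=\tau(1-\tau)/f(q)^2$.

This benefit may only reflect a poor choice of level. For the standard normal law, $v(\tau,0)/\inf_hv(\tau,h)$ tends to infinity as $\tau\to0$. Against the median, however, the best smoothed quantile gains only a factor $\pi/2$. In a location model with known shape, each of these statistics estimates the location after subtraction of a constant. The relevant competitor is then the best sample quantile.

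Known bounds mostly concern a prescribed rank. Hodges and Lehmann (1956) showed that the median has asymptotic efficiency at least $1/3$ relative to the mean for symmetric unimodal densities. Papadatos (1995) found the largest variance of a given order statistic over all laws with variance $\sigma^2$. It exceeds the variance of the mean by a factor of order at least $n$. Wang and Gao (2026) combine order statistics adaptively for symmetric densities. We know of no earlier answer to the following question:

*With no assumption on the shape of the distribution, how much can a smoothed quantile gain over the best single order statistic?*

## 2 The Smoothed Family and Its Gain

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with law $F$, and let $Y_{(1)}\le\dots\le Y_{(n)}$ be the order statistics. Outside Section 4 we assume only $0<\sigma^2<\infty$. For $z\in\mathbb R$ and $h>0$, the estimator $\hat q=\hat q(z,h)$ is the unique minimizer of
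$$
q\mapsto\frac1n\sum_{i=1}^n\Big(|Y_i-q|-z(Y_i-q)+\frac h2(Y_i-q)^2\Big).
$$
Formula (1) refers to the line $z=1-2\tau+h(m-F^{-1}(\tau))$. Writing $\operatorname{sd}$ for standard deviation, define the **gain**
$$
G_n(F;z,h)=\frac{s_n^2}{\operatorname{Var}\hat q(z,h)},\qquad s_n=\min_{1\le j\le n}\operatorname{sd}(Y_{(j)}). \tag{2}
$$

Put
$$
\lambda=\frac2h,\qquad N(x)=\#\{i:Y_i\le x\},\qquad W_\ell=\bar Y+\lambda\Big(\frac{1-z}2-\frac\ell n\Big)\quad(0\le\ell\le n).
$$
The right derivative of the objective at $x$ is $h(x-W_{N(x)})$. Therefore
$$
\hat q>x\iff W_{N(x)}>x. \tag{3}
$$
Since $W_\ell$ decreases in $\ell$, it follows that
$$
W_n\le\hat q\le W_0,\qquad \min(Y_{(j)},W_{j-1})\le\hat q\le\max(Y_{(j)},W_j)\quad(1\le j\le n). \tag{4}
$$
In particular, $\hat q-\bar Y$ lies in a fixed interval of length $\lambda$, so
$$
\sigma\le\sqrt n\,\big(\operatorname{sd}(\hat q)+\lambda/2\big). \tag{5}
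$$

By (3), $\hat q$ is shift-equivariant and nondecreasing in each observation. It is therefore 1-Lipschitz in the maximum norm and has positive variance. The family is preserved by rescaling. It is also preserved by the reflection $(Y,z)\mapsto(-Y,-z)$, which sends $\hat q$ to $-\hat q$ and $W_\ell$ to $-W_{n-\ell}$.

Adding small Gaussian noise to the data changes the standard deviations in (2) arbitrarily little. The finite-sample suprema below are thus unchanged if $F$ is required to have a smooth positive density.

## 3 Main Contributions

We prove four results:

- i) for a fixed regular law, the gain in asymptotic variance is at most $3.139\ldots$, and the extremal law is unique up to location and scale (Theorem 1);
- ii) the largest finite-sample gain is asymptotic to $n^2$ (Theorem 2);
- iii) for symmetric laws and $z=0$, it is asymptotic to $n/(e^2\log n)$ (Theorem 3);
- iv) for the sample mean, it converges to a constant in $(2.84,2.92)$, although the sharp constant for a fixed regular law is $2.139\ldots$ (Theorem 4 and Proposition 1).

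Section 4 treats a fixed law. Section 5 collects finite-sample tools, which Section 6 uses to prove Theorems 2–4. Section 7 bounds the constant in Theorem 4 numerically, and Section 8 concludes.

Throughout, $c$ and $C$ are positive absolute constants, and $C_\eta$ depends only on $\eta$. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$.

## 4 Asymptotic Efficiency for a Fixed Distribution

**Regularity assumption.** In this section $F$ is carried by an open interval on which it has a positive continuous density.

**The cosine scale.** Let $\Theta$ have density $\frac12\cos\theta$ on $(-\pi/2,\pi/2)$, and put
$$
\kappa=\operatorname{Var}\Theta=\frac{\pi^2-8}4 .
$$
Every law can be written as $Y=g(\Theta)$, where $g(\theta)=F^{-1}\big((1+\sin\theta)/2\big)$. This is the classical arcsine transformation of a proportion. The same sine profile occurs in minimax one-bit quantization (Chen and Varshney, 2010). Under the regularity assumption,
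$$
g'(\theta)^2=v(\tau,0)\qquad\text{at }\tau=(1+\sin\theta)/2 .
$$

**Theorem 1 (Ceiling for a fixed law).** *Let $v_0=\inf_\tau v(\tau,0)$. Then*
$$
v_0\le\frac{4}{\pi^2-8}\,\sigma^2,\qquad v_0\le\frac{\pi^2-4}{\pi^2-8}\,\inf_{\tau,\,h\ge0}v(\tau,h).
$$
*If $v_0>0$, equality holds in either bound exactly when $Y$ is an affine image of $\Theta$.*

*Proof.* Assume $v_0>0$. Let $\Theta'$ be an independent copy of $\Theta$. Since $g'\ge\sqrt{v_0}$,
$$
\sigma^2=\tfrac12\mathbb E\big(g(\Theta)-g(\Theta')\big)^2\ge\kappa v_0,
$$
with equality exactly when $g$ is affine.

With $w=2f(q)/(2f(q)+h)$, formula (1) is the variance of $w\mathbf 1\{Y>q\}/f(q)+(1-w)Y$. The two summands have nonnegative covariance. Hence
$$
v(\tau,h)\ge w^2v_0+(1-w)^2\sigma^2\ge\frac{v_0}{1+v_0/\sigma^2}\ge\frac{v_0}{1+1/\kappa}.
$$
For $Y=\Theta$ we have $v(\tau,0)\equiv1$, and the covariance is at most $\frac\pi2\sqrt{(1-\tau)/\tau}$. Choose $h$ so that $w=\kappa/(1+\kappa)$, and let $\tau\to1$. This gives equality. ∎

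**Remark.** There may be no gain at all. For the standard Laplace law, $\operatorname{Cov}(\operatorname{sgn}(Y-q)+hY,\operatorname{sgn}Y)=2f(q)+h$. Cauchy–Schwarz then gives $v(\tau,h)\ge1=v(\frac12,0)$. The value $0.667$ tabulated for the smoothed Laplace median in Maanan et al. (2025a) is therefore incompatible with (1).

## 5 Finite-Sample Tools

**Positive association.** Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). In particular, the variance of a sum of two such functions is at least the variance of either. If $\mathbb E\hat q^2=1$, then (4), Harris's inequality and Markov's inequality give
$$
\mathbb P(Y_{(j)}>y)\,\mathbb P(W_{j-1}>y)\le y^{-2}\qquad(y>0). \tag{6}
$$

**Order statistics.** With $u=(1+\sin\theta)/2$, the density of $\Theta_{(j)}$ satisfies
$$
p_j(\theta)=\frac{u^{j-1/2}(1-u)^{n-j+1/2}}{B(j,n-j+1)}\le C\sqrt n . \tag{7}
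$$
The bound is Stirling's formula at the maximizer $u=(j-\frac12)/n$.

We also need to compare neighbouring ranks:
$$
\mathbb P(Y_{(j-1)}>x)\ge\frac1{2\pi}\,\mathbb P(Y_{(j)}>x)^3\qquad(2\le j\le n). \tag{8}
$$
To prove this, let $R(u)=\frac{n-j+1}{j-1}\frac u{1-u}$ be the density ratio of the uniform order statistics $U_{(j)}$ and $U_{(j-1)}$. The variable $U_{(j)}/(1-U_{(j)})$ is a ratio of independent gamma variables with shapes $j$ and $n-j+1$. Thus
$$
\mathbb ER(U_{(j-1)})^{3/2}=\mathbb ER(U_{(j)})^{1/2}\le\sqrt2\cdot\sqrt\pi,
$$
and Hölder's inequality gives (8).

**A coupling.** Fix $x$ and $\ell$ with $\mathbb P(N(x)=\ell)>0$. If $N(x)>\ell$, choose uniformly $N(x)-\ell$ of the observations in $(-\infty,x]$. Replace them by independent draws from $F$ conditioned on $(x,\infty)$. If $N(x)<\ell$, make the opposite replacement.

The new sample $Y'$ has the law of the sample conditioned on $N(x)=\ell$. On the event $\{N(x)\ge\ell\}$, no observation decreases. We call this the *$(x,\ell)$-coupling*.

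**Lemma 1 (Concentration of the mean).** *If $\bar Y$ lies in some interval of length $w>0$ with probability at least $\eta$, then $s_n\le C_\eta(w+e^{-cn}\sigma)$.*

*Proof.* Since $\sum_j\mathbb E(Y_{(j)}-m)^2=n\sigma^2$, we always have $s_n\le\sigma$. We may therefore take $n$ large in terms of $\eta$.

Let $\mathcal Q(X;r)=\max_x\mathbb P(x\le X\le x+r)$. The Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III) states that
$$
\mathcal Q(n\bar Y;nw)\le\frac{Cnw}{r\sqrt{n(1-\mathcal Q(Y;r))}}\qquad(0<r\le nw).
$$
Hence some interval $[a,b]$ of length $r=C_\eta w\sqrt n$ has $F$-probability at least $3/4$.

By Minkowski's inequality,
$$
\operatorname{sd}(Y_{(j)})\le\int\operatorname{sd}\big(\mathbf 1\{N(x)<j\}\big)\,dx .
$$
Average this over $j\in[0.4n,0.6n]$. By Hoeffding's inequality the integrand is at most $\exp(-(j-nF(x))^2/n)$. The interval $[a,b]$ therefore contributes at most $Cr/\sqrt n$.

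For $x>b$, put $p=1-F(x)\le1/4$. Then
$$
\mathbb P(N(x)<j)\le n^2p^2\,\mathbb P\big(\mathrm{Bin}(n-2,p)\ge0.4n-2\big)\le Cp^2e^{-cn}.
$$
The range $x<a$ is analogous. Since $[a,b]$ contains a median of $F$, the two tails contribute at most
$$
Ce^{-cn}\,\mathbb E[(Y-b)_++(a-Y)_+]\le Ce^{-cn}\sigma.\qquad∎
$$

**Moderate deviations.** We use Cramér's theorem in its uniform form (Petrov, 1975, Chapter VIII; Chen, Fang and Shao, 2013). Let $\xi_i$ be i.i.d. with mean $0$, variance $1$ and $\mathbb Ee^{|\xi_i|}\le C$. Then
$$
\mathbb P\Big(n^{-1/2}\sum_{i\le n}\xi_i>x\Big)=(1+o(1))\bar\Phi(x),
$$
uniformly over such laws and over $0\le x\le n^{1/7}$.

## 6 Finite-Sample Efficiency

### 6.1 The Whole Family

Let $\Gamma_n$ be the supremum of $G_n(F;z,h)$ over all $F$, $z$ and $h$.

**Theorem 2 (Largest gain).** *For every $n\ge2$ we have $n^2\le\Gamma_n<\infty$, and $\Gamma_n/n^2\to1$. The same holds if $z$ is restricted to $(-1,1)$.*

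*Proof of the lower bound.* Let $F_0$ put mass $p$ at $R=p^{1/4-n/2}$ and the rest at $0$. As $p\to0$, the variance $V$ of $Y_{(1)}$ tends to $0$. The variances of all other order statistics tend to infinity.

Take $z=1-1/n$ and $\lambda=2nR$. Under $F_0$ we have $W_1\le Y_{(1)}\le W_0$, so $\hat q=Y_{(1)}$ by (4).

Now mix $F_0$ with an atom at $-H$ of mass $1/(nH^2)$, and let $H\to\infty$. The variance of $Y_{(1)}$ tends to $V+1$. Those of the other order statistics tend to their values under $F_0$. Since $|\hat q-\bar Y|\le\lambda$, the variance of $\hat q$ tends to $V+n^{-2}$. Letting $p\to0$ gives $\Gamma_n\ge n^2$.

*Proof of the upper bound.* Normalize so that $\mathbb E\hat q=0$ and $\operatorname{Var}\hat q=1$. Fix $\eta\in(0,1/8)$, and put $w=\eta^{-1/2}$ and $x_0=\eta^{-4}$. It suffices to prove
$$
s_n\le\big((1-4\eta)^{-1/2}+\sqrt{2\eta}\big)n+C_\eta. \tag{9}
$$

Let $J=1+\#\{1\le\ell\le n-1:W_\ell>0\}$. By (4) and Chebyshev's inequality, $\mathbb P(W_0<-w)\le\eta$ and $\mathbb P(W_n>w)\le\eta$. Hence, for $1\le j\le n$,
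$$
\mathbb P(W_{j-1}\ge-w)\ge\mathbb P(J\ge j)-\eta,\qquad \mathbb P(W_j\le w)\ge\mathbb P(J\le j)-\eta. \tag{10}
$$
Let $j(\cdot)$ be the quantile function of $J$. Put $j_-=j(2\eta)$ and $j_+=j(1-2\eta)$.

**Case 1: $\mathbb P(Y_{(j_+)}>x_0)\le\eta^2$ and $\mathbb P(Y_{(j_-)}<-x_0)\le\eta^2$.** Let $y>0$, $x=x_0+n(w+y)$ and $\ell<j_+$.

On $\{Y_{(\ell+1)}\le x_0\}$, the $(x,\ell)$-coupling moves at least one observation from $(-\infty,x_0]$ to $(x,\infty)$. It therefore raises the mean by more than $w+y$. By (4) and (10),
$$
\mathbb P(\hat q>y\mid N(x)=\ell)\ge\mathbb P(W_\ell\ge-w,\ Y_{(\ell+1)}\le x_0)\ge\mathbb P(J>\ell)-2\eta .
$$
The last quantity is at least the length of $\{u\in[2\eta,1-2\eta]:j(u)>\ell\}$. This set is empty when $\ell\ge j_+$. Summing over $\ell$ gives
$$
\mathbb P(\hat q>y)\ge\int_{2\eta}^{1-2\eta}\mathbb P\big(Y_{(j(u))}>x_0+nw+ny\big)\,du .
$$
The reflected argument bounds the lower tail. Add the two bounds and integrate against $2y\,dy$:
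$$
n^2\ge\int_{2\eta}^{1-2\eta}\mathbb E\big(|Y_{(j(u))}|-x_0-nw\big)_+^2\,du .
$$
For some $j\in[j_-,j_+]$ the expectation is thus at most $n^2/(1-4\eta)$. Now take $L^2$ norms in
$$
|Y_{(j)}|\le x_0+nw\mathbf 1\{|Y_{(j)}|>x_0\}+(|Y_{(j)}|-x_0-nw)_+ .
$$
Since $\mathbb P(|Y_{(j)}|>x_0)\le2\eta^2$, this gives (9).

If Case 1 fails, then by (10), after a reflection if necessary, some $j$ satisfies
$$
\mathbb P(Y_{(j)}>x_0)>\eta^2,\qquad \mathbb P(W_{j-1}\ge-w)\ge\eta. \tag{11}
$$
We assume (11) in the remaining cases.

**Case 2: $\lambda\le2nx_0$.** By (6), $\mathbb P(W_{j-1}>x_0)\le\eta^6$. So $\bar Y$ lies in an interval of length $2x_0$ with probability at least $\eta/2$. By (5), $\sigma\le\sqrt n(1+nx_0)$. Lemma 1 gives $s_n\le C_\eta$.

**Case 3: $\lambda>2nx_0$ and $j\ge2$.** Here $W_{j-2}>W_{j-1}+2x_0$, so $\mathbb P(W_{j-2}>x_0)\ge\eta$. By (8), $\mathbb P(Y_{(j-1)}>x_0)\ge\eta^6/(2\pi)$. Then (6) gives $\eta^7/(2\pi)\le\eta^8$, which is false. This case does not occur.

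**Case 4: $\lambda>2nx_0$ and $j=1$.** Generate the sample, up to order, as
$$
F^{-1}(U),\qquad F^{-1}\big(U+(1-U)V_i\big)\quad(2\le i\le n).
$$
Here $U$ is the minimum of $n$ uniforms, and $\mathbf V=(V_i)$ is an independent vector of independent uniforms. For fixed $\mathbf V$, both $Y_{(1)}$ and $W_\ell-Y_{(1)}/n$ are nondecreasing functions of $U$.

Call $\mathbf V$ *good* if $W_1\le0$ for some value of $U$ above $F(x_0)$. If $\mathbf V$ is not good and $U>F(x_0)$, then both $Y_{(1)}$ and $W_0$ exceed $x_0$, and so does $\hat q$. By independence and (11),
$$
\mathbb P(\mathbf V\text{ is not good})\le\eta^{-2}x_0^{-2}\le\eta.
$$

Let $T=\min(Y_{(1)}/n,W_0)$. For good $\mathbf V$ we have $|\hat q|\ge|T|$, by (4):

- If $T\ge0$, then $\hat q\ge\min(Y_{(1)},W_0)\ge T$.
- If $T=W_0<0$, then $\hat q\le T$.
- If $T=Y_{(1)}/n<0$, then goodness and monotonicity give $W_1-Y_{(1)}/n\le0$. Hence $\hat q\le\max(Y_{(1)},W_1)\le T$.

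Since $T-Y_{(1)}/n$ is nondecreasing in $U$, we have $\operatorname{Var}(T\mid\mathbf V)\ge n^{-2}\operatorname{Var}Y_{(1)}$. Therefore $1\ge(1-\eta)n^{-2}s_n^2$, and (9) follows. ∎

### 6.2 The Line from the Median to the Mean

The example for Theorem 2 works at an extreme rank. We next consider the centre of the distribution. If $F$ is symmetric, the line of level $\tau=1/2$ is $z=0$, and $\hat q(0,h)$ is unbiased for the centre. Let $\Gamma_n^{\rm sym}$ be the supremum of $G_n(F;0,h)$ over symmetric $F$ and $h>0$.

**Theorem 3 (Largest gain at the centre).**
$$
\Gamma_n^{\rm sym}=(1+o(1))\,\frac{n}{e^2\log n}.
$$

We take the centre to be $0$. Here $W_\ell=\bar Y+\lambda(\frac12-\frac\ell n)$.

*Proof of the lower bound.* Define $L$ by $\bar\Phi(L)=1/(n\log^3n)$, so that $L^2\sim2\log n$. Let $Y=0$ with probability $L/\sqrt n$. Otherwise let $Y=\pm(1+E/\log n)$, with a fair sign and $E$ standard exponential.

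We first show that
$$
s_n^2\ge(2-o(1))\bar\Phi(L). \tag{12}
$$
Let $p_\pm=\mathbb P(\pm Y_{(j)}>0)$ and $y=(2j-n-1)/\sqrt n$. For $|y|\le1$, Cramér's theorem gives $p_\pm\sim\bar\Phi(L\mp y)$. By convexity, $p_++p_-\ge(2-o(1))\bar\Phi(L)$. Monotonicity of $p_\pm$ in $j$ extends this bound to all $j$.

The map $x\mapsto x-\operatorname{sgn}x$ is nondecreasing on the support of $F$. Hence
$$
\operatorname{Var}Y_{(j)}\ge\operatorname{Var}(\operatorname{sgn}Y_{(j)})\ge p_+(1-p_+)+p_-(1-p_-).
$$
This gives the required bound when both $p_\pm\le1/2$.

Otherwise $Y_{(j)}$ is nonzero with probability above $1/2$. By (7), its density away from $0$ is at most $C\sqrt n\,f/\sqrt{F(1-F)}\le C\sqrt n\log n$. Its variance is then at least $c/(n\log^2n)$, which is much larger than $\bar\Phi(L)$. This proves (12).

Now take $\lambda=L^2$. By (3), $\hat q_+\le(W_{N(0)})_+$. The variable $W_{N(0)}$ is the average of the i.i.d. terms
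$$
Y_i+\lambda\big(\tfrac12-\mathbf 1\{Y_i\le0\}\big).
$$
These have mean $-\lambda L/(2\sqrt n)$ and standard deviation $b=\lambda/2+1+o(1)$. After standardization, their exponential moments are uniformly bounded.

Put $L'=\lambda L/(2b)=L-(2+o(1))/L$. Apply Cramér's theorem up to $n^{1/7}$, and Bernstein's inequality beyond. We obtain
$$
\mathbb E\hat q_+^2\le(1+o(1))\frac{b^2}n\,\mathbb E(Z-L')_+^2\sim\frac{b^2}n\,\frac{2\bar\Phi(L')}{L'^2}\sim\frac{e^2L^2}{2n}\,\bar\Phi(L).
$$
Since $\operatorname{Var}\hat q=2\mathbb E\hat q_+^2$, this and (12) prove the lower bound.

*Proof of the upper bound.* Take any sequence of symmetric laws and values of $h$, normalized so that $\operatorname{Var}\hat q=1$. Fix $\varepsilon\in(0,1/10)$, and let $n$ be large. For $x\ge0$ put
$$
\alpha(x)=\mathbb P(N(x)\le n/2),\qquad L(x)=\sqrt n\,\mathbb P(|Y|\le x),\qquad x_0=n^{1/2-\varepsilon}.
$$
Then $\mathbb EN(x)=n/2+L(x)\sqrt n/2$. Each tail of $Y_{(\lfloor n/2\rfloor+1)}$ is at most $\alpha(x)$, so
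$$
s_n^2\le2\int_0^\infty2x\,\alpha(x)\,dx. \tag{13}
$$

**Step 1: a large gain requires mass near the centre.** Suppose that $\lambda\le n$ and $\mathbb P(|\bar Y|\le x_0)\ge1/2$. Then (5) and Lemma 1 give $s_n^2\le Cx_0^2=o(n/\log n)$, and we are done.

Otherwise, symmetry of $\bar Y$ gives $\mathbb P(W_\ell>x_0)\ge1/4$ for $\ell=\lfloor n/2-2x_0\rfloor$. By (6), $\mathbb P(N(x_0)\le\ell)\le4n^{-1+2\varepsilon}$. If $L(x_0)^2\le2\log n$, this probability is asymptotic to $\bar\Phi(L(x_0))$ by Cramér's theorem. We may therefore assume
$$
L(x_0)^2\ge(2-5\varepsilon)\log n. \tag{14}
$$

**Step 2: the effect of the coupling.** Let
$$
a=\inf\{x\ge0:L(x)\ge\varepsilon^{-1}\sqrt{\log n}\}.
$$
Then $\mathbb P(|Y|<a)=o(1)$. Consider the $(x,\ell)$-coupling for $x\ge x_0$ and $\ell\le n/2+\sqrt n$. We claim that, with probability $1-o(1)$ uniformly in $x$ and $\ell$,
$$
\bar Y'-\bar Y\ge\frac{xL(x)}{5\sqrt n},\qquad\text{and, if }x<a,\qquad \bar Y'-\bar Y\ge(1-\varepsilon)\frac{aL(x)}{\sqrt n}. \tag{15}
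$$

By (14) and Chebyshev's inequality, with probability $1-o(1)$ at least $(1-o(1))L(x)\sqrt n/2$ observations move, all upwards. Given their number, their old and new values are independent draws from $F$ conditioned on $(-\infty,x]$ and on $(x,\infty)$, respectively.

Each old value is nonpositive with probability at least $1/2$, and such an observation rises by more than $x$. If $x<a$, then with probability $1-o(1)$ the old value is at most $-a$ and the new value is at least $a$. The law of large numbers now gives both parts of (15).

**Step 3: scales far from $a$.** Put $\theta=\sqrt{\log n}/(5\varepsilon\sqrt n)<1$. Let $x\ge x_0$ lie outside $(\varepsilon a,a)$. By (14) and (15), $\bar Y'-\bar Y\ge\theta x$ with probability $1-o(1)$.

For $\ell\le n/2$, (4) gives $\hat q(Y')\ge\min(x,\bar Y')$. Since $\mathbb P(\bar Y\ge0)\ge1/2$, summing over $\ell$ yields
$$
\alpha(x)\le3\,\mathbb P(\hat q\ge\theta x).
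$$
These values of $x$ contribute at most $3\theta^{-2}=75\varepsilon^2n/\log n$ to the right side of (13). The values $x<x_0$ contribute at most $2x_0^2$.

**Step 4: scales near $a$.** If $a\le x_0$, nothing remains. Otherwise fix $x=\max(x_0,\varepsilon a)$. The remaining contribution to (13) is at most $2a^2\alpha(x)$. Write
$$
L=L(x),\qquad d=(1-\varepsilon)aL/\sqrt n.
$$
Since $x<a$, we have $L\le\varepsilon^{-1}\sqrt{\log n}$ and $d=o(x)$.

For $\ell\le n/2+\sqrt n$, put
$$
b_\ell=\min\Big\{\big(d+\lambda(\tfrac12-\tfrac\ell n)\big)_+,\ x/2\Big\}.
$$
Let $X_\ell$ be $\bar Y$ truncated to $[-b_\ell,b_\ell]$. On the event (15), inequality (4) gives $\hat q(Y')_+\ge b_\ell+X_\ell$. The right side lies in $[0,2b_\ell]$ and has mean $b_\ell$ by symmetry. Consequently, uniformly in $\ell$,
$$
\mathbb E[\hat q_+^2\mid N(x)=\ell]\ge(1-o(1))\,b_\ell^2.
$$
Put $T=2L(n/2-N(x))/\sqrt n$ and $\beta=\lambda/(2dL\sqrt n)$. Summing over $\ell$ gives
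$$
\frac12\ge(1-o(1))\,d^2\;\mathbb E\Big[\min\Big\{(1+\beta T)_+,\frac x{2d}\Big\}^2;\ T\ge-2L\Big]. \tag{16}
$$

For each fixed real $y$, Cramér's theorem gives
$$
\mathbb P(T\ge y)\sim\bar\Phi(L+y/L)\sim e^{-y}\alpha(x).
$$
So the law of $T$, divided by $\alpha(x)$, converges vaguely to $e^{-y}dy$.

Pass to any subsequence along which $\beta$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, the expectation in (16), divided by $\alpha(x)$, tends to infinity. If the limit is $\beta_0\in(0,\infty)$, the lower limit of this ratio is at least
$$
\int_{\mathbb R}(1+\beta_0y)_+^2e^{-y}\,dy=2\beta_0^2e^{1/\beta_0}\ge\frac{e^2}2 .
$$
Thus $e^2d^2\alpha(x)\le1+o(1)$. By (14),
$$
2a^2\alpha(x)\le\frac{2+o(1)}{(1-\varepsilon)^2(2-5\varepsilon)}\cdot\frac n{e^2\log n}.
$$
Add the contributions from Step 3, and let $\varepsilon\to0$. ∎

**Interpretation.** The extremal law has a small central cluster between two gaps. The median usually sits in the cluster, but occasionally jumps across a gap. The smoothed median leaves the cluster about $e^2$ times as often, but moves only a fraction of order $\sqrt{\log n/n}$ of the gap. Formula (1) cannot detect this mechanism.

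### 6.3 The Mean Endpoint

As $h\to\infty$, the gain tends to $ns_n^2/\sigma^2$. Let $\Gamma_n^{\rm mean}$ be the supremum of this ratio over $F$. It is at most $n$, since $s_n\le\sigma$. Theorem 1 suggests the limit $1/\kappa$, but structure at scale $n^{-1/2}$ contributes a further factor
$$
\gamma=\sup_g\ \inf_{t\in\mathbb R}\operatorname{Var}g(t+Z).
$$
The supremum runs over nondecreasing $g:\mathbb R\to\mathbb R$ such that $g(x)-x$ is periodic. Section 7 shows that $\gamma$ is finite.

**A local limit estimate.** Let $\theta_j$ be the mode of the density (7). Direct differentiation gives $(\log p_j)''(\theta_j)=-n$. The third derivative is $O(n)$ on compact subsets of $(-\pi/2,\pi/2)$, and consecutive modes in such a subset are $O(1/n)$ apart.

Suppose that $\theta_j$ stays in such a subset and $|t-\sqrt n\theta_j|=O(n^{-1/2})$. Taylor's formula and log-concavity give the first statement below. Unimodality of the beta density then gives the second.

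- (L1) On $|x-t|\le n^{1/10}$, the density of $\sqrt n\,\Theta_{(j)}$ is uniformly $(1+o(1))\varphi(x-t)$.
- (L2) Outside that window, it is at most $e^{-cn^{1/5}}$ times the density of $\sqrt n\,\Theta$, for large $n$.

**Theorem 4 (Best order statistic against the mean).** $\displaystyle\lim_{n\to\infty}\Gamma_n^{\rm mean}=\frac{4\gamma}{\pi^2-8}$.

*Proof.* For the upper bound, take centred laws $Y=g_n(\Theta)$ scaled so that $ns_n^2=1$. We must show that $\liminf\sigma_n^2\ge\kappa/\gamma$, and may assume that $\sigma_n$ is bounded. Fix $-\pi/2<a<b<\pi/2$. By Chebyshev's inequality, $g_n(a)$ and $g_n(b)$ are bounded.

Define $\tilde g(x)=\sqrt n\,g_n(x/\sqrt n)$ on $[a\sqrt n,b\sqrt n]$, and extend it to $\mathbb R$ with periodic increments. Let $t$ lie in this interval, at distance at least $n^{1/10}$ from its ends. Choose $j$ as above, and put $\mu=\mathbb E\tilde g(t+Z)=O(\sqrt n)$. By (L1) and (L2),
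$$
1\le\mathbb E(\sqrt n\,Y_{(j)}-\mu)^2\le(1+o(1))\operatorname{Var}\tilde g(t+Z)+o(1).
$$

Now add to $\tilde g$ a continuous function with slope $2$ within distance $2n^{1/10}$ of the ends of each period, and slope $0$ elsewhere. For the remaining values of $t$, this function alone has variance $4-o(1)$. By positive association, the sum has variance at least $1-o(1)$ at every $t$. Its mean slope is $(g_n(b)-g_n(a))/(b-a)+o(1)$. The definition of $\gamma$ therefore gives
$$
\liminf_n\big(g_n(b)-g_n(a)\big)\ge(b-a)/\sqrt\gamma .
$$
Fatou's lemma, applied to $\sigma_n^2=\frac12\mathbb E(g_n(\Theta)-g_n(\Theta'))^2$, proves the upper bound.

For the lower bound, take an admissible $g$ with $\inf_t\operatorname{Var}g(t+Z)\ge\gamma-\eta$. Put
$$
k(\theta)=\operatorname{sgn}(\theta)\,(|\theta|-\pi/2+2\eta)_+,\qquad Y=n^{-1/2}g(\sqrt n\,\Theta)+Ak(\Theta).
$$
If $|\theta_j|\le\pi/2-\eta$, the first summand and (L1) give $n\operatorname{Var}Y_{(j)}\ge\gamma-\eta-o(1)$.

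For the other ranks, $|\Theta_{(j)}|>\pi/2-2\eta$ with probability tending uniformly to $1$. By (7), $n\operatorname{Var}k(\Theta_{(j)})\ge c$. A sufficiently large absolute constant $A$ thus gives $ns_n^2\ge\gamma-\eta-o(1)$.

Finally, $g(x)-x$ is bounded, so $\limsup\sigma_n\le\sqrt\kappa+2A\eta$. Let $\eta\to0$. ∎

## 7 Numerical Evaluation of the Constant

The lower bound on $\gamma$ uses rounding, which adds variance as in Sheppard's (1898) correction. The upper bound uses the gradient inequality for nonnegative functions associated with Glaeser (1963).

**Proposition 1.** *We have $1.33<\gamma<1.3644$. Hence $2.84<\lim_n\Gamma_n^{\rm mean}<2.92$.*

*Proof.* Write $r(x)=g(x)-x$. First let $g$ round to the nearest multiple of $L$. Then, almost everywhere,
$$
r(x)=\sum_{k\ge1}\frac{(-1)^kL}{\pi k}\sin\frac{2\pi kx}L,\qquad r(x)^2=\frac{L^2}{12}+\sum_{k\ge1}\frac{(-1)^kL^2}{\pi^2k^2}\cos\frac{2\pi kx}L .
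$$
Put $\rho=\sum_{k\ge1}e^{-2\pi^2k^2/L^2}$. Gaussian integration gives, for every $t$,
$$
\operatorname{Var}g(t+Z)\ge1+\frac{L^2}{12}-\Big(4+\frac{L^2}{\pi^2}\Big)\rho-\frac{L^2}{\pi^2}\rho^2 .
$$
For $L=2.4$ we have $\rho<0.0325$, and the right side exceeds $1.33$.

Now let $g$ be any admissible function. Subtract a constant so that $r$ has mean zero over a period. Let $B$ be the periodic primitive of $-r$ with minimum $0$. After a translation, $B(0)=0$. Since $g$ is nondecreasing,
$$
0\le B(x+y)\le B(x)-r(x)y+y^2/2 .
$$
Taking $y=r(x)$ gives $r^2\le2B$. Thus $D=\sqrt{2B}$ is 1-Lipschitz, with $D(0)=0$. Integration by parts gives $\mathbb E[Zr(Z)]=\mathbb E[(1-Z^2)B(Z)]$. Therefore
$$
\operatorname{Var}g(Z)\le\mathbb Eg(Z)^2\le1+\mathbb E\big[(2-Z^2)D(Z)^2\big]. \tag{17}
$$

On the positive half-line, put $L=\sqrt2+D(\sqrt2)$ and $D_L(x)=\min(x,L-x)_+$. The Lipschitz property gives $D\le D_L$ on $[0,\sqrt2]$ and $D\ge D_L$ on $[\sqrt2,\infty)$. Replacing $D$ by $D_L$ can thus only increase the right side of (17). The negative half-line is treated in the same way.

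The function $D_L(|x|)$ arises from the odd function $g_L$ that equals $0$ on $(0,L/2)$, $L$ on $(L/2,L)$ and $x$ beyond. For $g_L$, the second inequality in (17) is an equality. Hence $\gamma\le\sup_L\Upsilon(L)$, where
$$
\Upsilon(L)=\mathbb Eg_L(Z)^2=2L^2\big(\bar\Phi(L/2)-\bar\Phi(L)\big)+2L\varphi(L)+2\bar\Phi(L).
$$
Differentiation gives
$$
\Upsilon'(L)=L^2\varphi(L/2)\Big[4\int_{1/2}^1e^{-L^2(s^2-1/4)/2}\,ds-1\Big].
$$
The bracket decreases in $L$. It lies in $(0,0.0163)$ at $L=2.2$ and is negative at $L=2.3$. The maximum is therefore in $[2.2,2.3]$, where $L^2\varphi(L/2)<1.09$ and so $\Upsilon'<0.018$. Since $\Upsilon(2.2)<1.3626$, we obtain $\gamma<1.3644$. ∎

The table collects the results.

| Setting | Estimator | Largest gain over the best sample quantile |
|---|---|---|
| Fixed regular law, asymptotic variance | sample mean | $4/(\pi^2-8)=2.139\ldots$ |
| Fixed regular law, asymptotic variance | smoothed family | $(\pi^2-4)/(\pi^2-8)=3.139\ldots$ |
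| All laws, exact variance | sample mean | limit in $(2.84,\,2.92)$ |
| Symmetric laws, exact variance | smoothed median | $\sim n/(e^2\log n)$ |
| All laws, exact variance | smoothed family | $\sim n^2$ |

## 8 Conclusion

The best order statistic is always within a constant factor of the sample mean in variance. In the asymptotic theory for a fixed regular law, it is also within a constant factor of every smoothed quantile. This second statement is not uniform in the distribution. At finite sample sizes, intermediate smoothing can beat both ends of the family by a growing factor, and Theorems 2 and 3 give that factor with its leading constant.

Two points remain open. We have not determined $\gamma$ exactly, and we conjecture that it is attained by rounding to a lattice. We also do not know whether $\Gamma_n=n^2$ for every $n$.
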